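\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Cr}{\operatorname{Cr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tmin}{\underline{\tau}}
\newcommand{\tmax}{\overline{\tau}}

\begin{document}

\title{\bf Separation versus explainability:\\ the exact $\tau$--$\rho$ region of Markov products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

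\begin{abstract}
Let $Y'$ be a conditionally independent copy of a response $Y$ given predictors $\XX$. Kendall's tau and Spearman's rho of the Markov product $(Y,Y')$ are two measures of directed dependence: the coefficient of separation and the copula correlation ratio. We determine exactly which pairs of values they can take. For given explainability, separation is smallest for ordinal sums of independent blocks. It is largest for a family of two-point conditional distributions described by Euler's elastica. In particular, on the rank scale stochastic comparability implies zero-explainability, whereas zero-explainability permits separation up to the sharp constant $(1-\log(1+\sqrt2)/\sqrt2)^2\approx0.14196$. The bounds need no distributional assumptions. They yield asymptotically sharp inequalities between the Kruskal--Wallis statistic and the pairwise Mann--Whitney statistics of any data set.
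\end{abstract}

\section{Introduction}

The effect of a predictor vector $\XX$ on the location of a response $Y$ can be assessed by comparing each conditional distribution with the pooled one, or by comparing the conditional distributions with each other. Let $(\XX^*,Y^*)$ be an independent copy of $(\XX,Y)$ and put
\[
 K:=\E\big(\sgn(Y-Y^*)\mid \XX,\XX^*\big),
\]
so that $(1+K)/2$ is the relative effect of two randomly chosen conditional distributions. The two approaches lead to the following quantities.
\begin{enumerate}
\item Comparison with the pooled distribution gives
\[
 \rho=\rho(Y|\XX):=3\,\E\big(\E(K|\XX)^2\big).
\]
If the distribution function $F_Y$ is continuous, then $\rho$ is the \emph{copula correlation ratio} \cite{ShihEmura}, that is, the proportion $R^2(F_Y(Y)|\XX)$ of the variance of the rank $F_Y(Y)$ explained by $\XX$. The case $\rho=0$ is \emph{zero-explainability} on the rank scale. If $Y$ has atoms, ranks are to be read as mid-ranks.

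\item Pairwise comparison gives
\[
 \tau=\tau(Y|\XX):=\E(K^2)=\big(1-\PP(\XX=\XX^*)\big)\,\Lambda(Y|\XX),
\]
where $\Lambda$ is the \emph{coefficient of separation} of \cite{FLL}. Thus $\tau=\Lambda$ if $\XX$ has no atoms. The case $\tau=0$ is \emph{stochastic comparability}, and $\Lambda=1$ is \emph{complete separation}.
\end{enumerate}
Both quantities depend only on the \emph{Markov product} $(Y,Y')$, where $Y'$ is a conditionally independent copy of $Y$ given $\XX$. For continuous $F_Y$ they are Spearman's rho and Kendall's tau of this pair \cite{Fuchs,FLL,ShihEmura}.

Fuchs and Limbach \cite{FL} characterized the extreme types of directed dependence through $(Y,Y')$ and examined how they are related. They showed by examples that neither of zero-explainability and stochastic comparability implies the other. Their comparison uses the correlation ratio of $Y$ itself, which unlike $\Lambda$ changes under increasing transformations of $Y$. This raises the question of how the two concepts are related on the rank scale and, more generally, how much separation is compatible with a given amount of explainability.

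For arbitrary pairs of continuous random variables, the relation between tau and rho goes back to Daniels \cite{Daniels} and Durbin and Stuart \cite{DS}, and it was settled by Schreyer, Paulin and Trutschnig \cite{SPT}. Their region gives $\tau\le(1+2\rho)/3$, hence $\tau\le1/3$ at $\rho=0$. Markov products form a much smaller class, which is difficult to describe and is tied to completely positive matrices \cite{DKS,Mai}. For this class, Hoeffding's projection inequality \cite{Hoeffding} gives $\tau\ge2\rho/3$. The sample version of the difference was proposed by Brown and Hettmansperger \cite{BH} for detecting intransitive groups. Ansari and Rockel \cite{AR} recently obtained inner and outer bounds for the related region of $\rho$ and Chatterjee's $\xi$.

We prove that the set of all attainable pairs is
\begin{equation}\label{eq:region}
 \Omega=\big\{(\tau,\rho):\ 0\le\rho\le1,\ \ \tmin(\rho)\le\tau\le\tmax(\rho)\big\}
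\end{equation}
for two explicit functions. The minimum $\tmin$ (Section \ref{sec:min}) consists of infinitely many algebraic arcs. It is attained by the ordinal sums that characterize complete separation in \cite[Theorem 3.2]{FL}. The maximum $\tmax$ (Section \ref{sec:max}) is a single concave curve given by elliptic integrals. It is the harder part, and rests on a rearrangement inequality for weighted discordant pairs (Lemma \ref{lem:rearr}). Table \ref{tab} gives an overview.

\begin{table}[ht]
\centering\small
\caption{Relations between separation and explainability on the rank scale.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Random vector $(\XX,Y)$ & Markov product & Reference\\
\hline\hline
Least separation for given $\rho$ & attained by an ordinal sum of independent blocks & Theorem \ref{thm:min}\\ \hline
Stochastic comparability & $\rho=0$ & Corollary \ref{cor:HL}\\ \hline
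Most separation for given $\rho$ & attained by a mixture of two-point product laws & Theorem \ref{thm:max}\\ \hline
No restriction & $(\tau,\rho)$ ranges over $\Omega$ & Theorem \ref{thm:region}\\ \hline
Zero-explainability & $\tau$ ranges over $[0,\,0.14195\ldots]$ & Corollary \ref{cor:zero}\\ \hline
\end{tabular}
\end{table}

Breaking ties in $Y$ by an independent uniform variable does not change $K$, and neither does passing to ranks afterwards. In the proofs we therefore assume that $Y\sim\mathcal U[0,1]$, in which case
\begin{equation}\label{eq:rhovar}
 \rho=12\operatorname{Var}\big(\E(Y|\XX)\big)=1-12\,\E\big(\operatorname{Var}(Y|\XX)\big).
\end{equation}

\section{Minimum value of separation for given explainability}\label{sec:min}

The candidates for the minimum come from complete separation into finitely many groups.

\begin{example}[Completely separated groups]\label{ex:blocks}
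Divide $[0,1]$ into consecutive intervals of lengths $m_1,\dots,m_l$, and let $X$ be the index of the interval containing $Y$. Then $(Y,Y')$ is an ordinal sum of independent blocks and $K=\sgn(X-X^*)$. With $D_k:=\sum_{j<k}m_j-\sum_{j>k}m_j$, the definitions and \eqref{eq:rhovar} give
\begin{equation}\label{eq:blocks}
 \tau=1-\sum_k m_k^2,\qquad \rho=3\sum_k m_kD_k^2=1-\sum_k m_k^3 .
\end{equation}
\end{example}

Take as many groups of a common size $u\in(0,1]$ as possible, and one group for the remainder. This suggests defining $\tmin(1):=1$ and
\begin{equation}\label{eq:tmin}
 \tmin\big(1-ku^3-(1-ku)^3\big):=1-ku^2-(1-ku)^2,\qquad k=\lfloor1/u\rfloor .
\end{equation}
Both expressions are continuous and strictly decreasing in $u$, so $\tmin$ is an increasing homeomorphism of $[0,1]$. The same group sizes appear in Razborov's theorem on triangle densities \cite{Razborov}, whose variational point of view we share, and in the problem of Linial and Morgenstern on cycles in tournaments \cite{LM}. The kernels $y_i-y_j$ met in the proof below also occur as extremal tournaments in \cite{CGKN}.

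\begin{theorem}[Minimum separation]\label{thm:min}
Every random vector $(\XX,Y)$ satisfies $\tau\ge\tmin(\rho)$. The bound is attained for every $\rho\in[0,1]$.
\end{theorem}

\begin{proof}
Attainment follows from Example \ref{ex:blocks}, and from $X=Y$ if $\rho=1$. Under increasing finite discretizations of $\XX$ that generate $\sigma(\XX)$, the corresponding variables $K$ converge in $L^2$ by martingale convergence. We may thus assume that $\XX$ takes finitely many values. Then
\[
 \tau=\sum_{i,j}\nu_i\nu_jK_{ij}^2,\qquad \rho=3\sum_i\nu_id_i^2,\qquad d_i:=\sum_j\nu_jK_{ij},
\]
for a probability vector $\nu$ and a skew-symmetric matrix $(K_{ij})$ with entries in $[-1,1]$. Let $x$ be the given value of $\tau$. Maximize $\rho$ over the polytope of all such pairs $(\nu,K)$, subject to $\tau\le x$, and delete the indices with $\nu_i=0$. It suffices to show $x\ge\tmin(\rho)$ for this maximizer.

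In a first step we find a probability vector $m$ such that
\begin{equation}\label{eq:findm}
 1-\sum_k m_k^2\le x,\qquad 1-\sum_km_k^3=\rho .
\end{equation}
By the Fritz John conditions there are $\lambda_0,\lambda_1\ge0$, not both zero, such that $\lambda_0\rho-\lambda_1\tau$ has a nonpositive derivative in every direction pointing into the polytope. Its derivative with respect to $K_{ij}=-K_{ji}$ is
\[
 \nu_i\nu_j\big(6\lambda_0(d_i-d_j)-4\lambda_1K_{ij}\big).
\]
If $\lambda_0=0$, then $K=0$ and we take $m=(1)$. If $\lambda_1=0$, then $K_{ij}=1$ whenever $d_i>d_j$. Let $m_k$ be the masses of the level sets of $d$, in increasing order. By skew-symmetry, the average of $d$ over the $k$-th level set is $D_k$, and \eqref{eq:findm} follows from \eqref{eq:blocks}.

Now let $\lambda_0,\lambda_1>0$. Put $\lambda:=2\lambda_1/(3\lambda_0)$, $y_i:=d_i/\lambda$ and $\psi(y):=\max\{-1,\min\{y,1\}\}$. Then $K_{ij}=\psi(y_i-y_j)$. Let $H(y):=y\psi(y)-\psi(y)^2/2$, so that $H'=\psi$, and define
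\[
 G(y):=\sum_j\nu_jH(y-y_j)-\lambda y^2/2 .
\]
We have $G'(y_i)=d_i-\lambda y_i=0$ and
\[
 \frac{\partial(\lambda_0\rho-\lambda_1\tau)}{\partial\nu_i}
 =3\lambda_0\lambda\Big(\lambda y_i^2-2\sum_j\nu_jy_jK_{ij}-\sum_j\nu_jK_{ij}^2\Big)=6\lambda_0\lambda\,G(y_i).
\]
Since all $\nu_i$ are positive, $G(y_i)$ does not depend on $i$.

Let $u$ be one of the $y_i$ such that no $y_j$ lies in $(u-1,u)$, for instance the smallest one. Let $u'$ be the largest $y_i$ in $[u,u+1]$. We claim that no $y_j$ lies in $(u',u'+1)$. This is clear if $u'=u$. Otherwise every function $\psi(\cdot-y_j)$ is convex on $[u,u']$, and so is $G'$. As $G'$ vanishes at both endpoints and has integral zero, it vanishes on the whole interval. A point $y_j\in(u+1,u'+1)$ would give $G'$ a kink at $y_j-1\in(u,u')$. This proves the claim.

By induction, the $y_i$ fall into clusters of diameter at most $1$, separated by gaps of length at least $1$. Hence $K_{ij}=y_i-y_j$ within a cluster and $K_{ij}=\sgn(y_i-y_j)$ between clusters. Let the $k$-th cluster have mass $n_k$, and let $\sigma_k^2\le1/4$ be the variance of $y$ on it. Using \eqref{eq:blocks} we obtain
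\[
 1-\tau=\sum_kn_k^2(1-2\sigma_k^2),\qquad 1-\rho=\sum_kn_k^3(1-3\sigma_k^2).
\]
Choose $r_k\in[0,1]$ with $r_k(1-r_k)=\sigma_k^2$. The vector with entries $n_kr_k$ and $n_k(1-r_k)$ satisfies \eqref{eq:findm}.

In a second step, replace $m$ by a probability vector of the same length that minimizes $\sum m_k^3$ for the given value of $\sum m_k^2$. Suppose it has three positive entries $a\le b<c$. For small $\varepsilon>0$, the polynomial $(y-a)(y-b)(y-c)+\varepsilon$ has three positive roots. They have the same sum and sum of squares as $a,b,c$, and their sum of cubes is smaller by $3\varepsilon$, a contradiction. So all positive entries except possibly the smallest are equal, as in \eqref{eq:tmin}. Therefore
$x\ge1-\sum m_k^2=\tmin(1-\sum m_k^3)\ge\tmin(\rho)$.
\end{proof}

Hutchinson and Lai \cite{HL} conjectured $\sqrt{1+3\tau}-1\le\rho\le\min\{3\tau/2,\,2\tau-\tau^2\}$ for stochastically increasing pairs. For Markov products the upper bound holds without any monotonicity, while the lower bound fails by Example \ref{ex:zero}.

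\begin{corollary}[Stochastic comparability implies zero-explainability of ranks]\label{cor:HL}
Every $(\XX,Y)$ satisfies $\rho\le\min\{3\tau/2,\,2\tau-\tau^2\}$. In particular, $\tau=0$ implies $\rho=0$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:min} it suffices to check this for \eqref{eq:blocks}. There, $3\tau-2\rho=6\sum_{i<j<k}m_im_jm_k\ge0$, and $(\sum m_k^2)^2\le\sum m_k^3$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Maximum value of separation for given explainability}\label{sec:max}

The upper boundary is expressed through averages over a quarter circle. For a function $g$ of $\theta\in[0,\pi/2]$ write
\[
 \av{g}:=\int_0^{\pi/2}g(\theta)\sin2\theta\de\theta,\qquad S:=\cos\theta+\sin\theta .
\]
Then $\av1=1$, $\av S=4/3$ and $\av{1/S}=2-\sqrt2\log(1+\sqrt2)=0.7535\ldots$. For $\gamma\ge0$ and $0\le v\le11/10$ put
\[
 z:=\sqrt{S^2+\gamma^2-\gamma v},\qquad h(\gamma,v):=\gamma v^2/4+\av z .
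\]

\begin{lemma}[The parameter $v_\gamma$]\label{lem:v}
We have $z\ge\frac56\max\{S,\gamma\}$ and $\frac\gamma2\av{z^{-3}}<1$. The equation $v=\av{1/z}$ has a unique solution $v_\gamma\in[0,11/10]$. It is smooth in $\gamma$, minimizes $h(\gamma,\cdot)$, and satisfies $v_\gamma<1$ and $\gamma v_\gamma\le1$.
\end{lemma}

\begin{proof}
Since $S\ge1$, we have $z^2\ge S^2+\gamma^2-\gamma vS\ge(1-v^2/4)\max\{S,\gamma\}^2$, and $1-v^2/4\ge25/36$. Hence $\frac\gamma2\av{z^{-3}}\le\frac12(6/5)^3<1$, so $v-\av{1/z}$ has a positive derivative in $v$. This function is negative at $v=0$. It is positive at $v=1$ because $\frac65\av{1/S}<1$. If $\gamma>1$, it is nonnegative at $v=1/\gamma$, where $z\ge\gamma$. It remains to note that $\partial_vh=\frac\gamma2(v-\av{1/z})$ and to apply the implicit function theorem.
\end{proof}

With $v=v_\gamma$, define
\begin{equation}\label{eq:curve}
\begin{aligned}
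 L_\gamma&:=\big(\gamma+\av{z+S^2/(2z)}\big)^{-1}, &\qquad \tau_\gamma&:=1-L_\gamma^2\,(4+4\gamma v-v^2),\\
 c_\gamma&:=\gamma L_\gamma, & \rho_\gamma&:=1-6L_\gamma^3\,\big(\av z+2\gamma+\gamma^2v\big).
\end{aligned}
\end{equation}
At $\gamma=0$ we get $L_0=1/2$, $\rho_0=0$ and
\begin{equation}\label{eq:tau0}
 \tau_0=\Big(1-\frac{\log(1+\sqrt2)}{\sqrt2}\Big)^2 .
\end{equation}
As $\gamma\to\infty$ we have $z/\gamma\to1$, hence $c_\gamma\to1/2$ and $(\tau_\gamma,\rho_\gamma)\to(1,1)$.

\begin{theorem}[Maximum separation]\label{thm:max}
Every random vector $(\XX,Y)$ satisfies
\[
 \tau\le\tmax(\rho):=\inf_{\gamma>0}\Big\{\tau_\gamma+\frac{\rho-\rho_\gamma}{3c_\gamma}\Big\}.
\]
The bound is attained for every $\rho\in[0,1]$. The concave function $\tmax$ is parametrized by $\tmax(\rho_\gamma)=\tau_\gamma$, $\gamma\ge0$, together with $\tmax(1)=1$.
\end{theorem}

The proof first reduces to conditional distributions with at most two atoms, for which $\tau$ counts crossings of intervals. It then passes to coordinates in which crossing pairs are discordant. A rearrangement inequality shows that it is best for all pairs to cross, which leaves a maximization in one variable.

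We call $(\XX,Y)$ a \emph{two-point model} if $Y\sim\mathcal U[0,1]$ and, for each value $i$ of $\XX$, the conditional distribution $\mu_i$ is a point mass or has the form
\[
 \mu_i=p_i\delta_{a_i}+q_i\delta_{b_i},\qquad a_i<b_i,\quad p_i=1-q_i\in(0,1).
\]
Values of the second kind are called \emph{chords}. On them we define the length $J:=b-a$ and the measure $\mathrm dw:=pq\de\PP^\XX$. Since $Y$ is uniform, every Borel set $E\subseteq[0,1]$ satisfies
\begin{equation}\label{eq:mass}
 \int\Big(\frac{\one_E(a)}q+\frac{\one_E(b)}p\Big)\de w\le|E|,
\end{equation}
where $|E|$ is Lebesgue measure. In particular, $a$ and $b$ have no atoms under $w$. Write $i\prec j$ if $a_i<a_j<b_i<b_j$, and say that $i$ and $j$ \emph{cross} if $i\prec j$ or $j\prec i$. Put
\[
 \Cr(w):=2\,(w\otimes w)\{i\prec j\}.
\]
The first formula in the next lemma is a weighted analogue of the relation between inversions, displacement and crossings of a permutation; cf.\ \cite{CSZ}.

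\begin{lemma}[Reduction to two-point models]\label{lem:two}
For every $(\XX,Y)$ there is a two-point model with the same $\rho$ and at least the same $\tau$. In a two-point model,
\begin{equation}\label{eq:chord}
 \tau=1-8\int J\de w+4\Cr(w),\qquad \rho=1-12\int J^2\de w .
\end{equation}
\end{lemma}

\begin{proof}
We use the decomposition familiar from Skorokhod embedding \cite[Lemma 14.4]{Kallenberg}. A non-degenerate law $\mu$ on $[0,1]$ with mean $m$ equals
\[
 \mu(\{m\})\,\delta_m+\iint_{a<m<b}\frac{(b-m)\delta_a+(m-a)\delta_b}{\int(y-m)_+\,\mu(\mathrm dy)}\,\mu(\mathrm da)\,\mu(\mathrm db).
\]
This is a mixture of laws with mean $m$ and at most two atoms. Decompose each conditional distribution in this way, and append the selected component to the predictor. The conditional mean, and hence $\rho$, is unchanged. The old $K$ is a conditional expectation of the new one, so $\tau$ does not decrease.

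The formula for $\rho$ is \eqref{eq:rhovar}. For almost all $(i,j)$, the laws $\mu_i$ and $\mu_j$ have no common atom. Then $1-K^2=4P(1-P)$, where $P$ is the probability that a draw from $\mu_i$ exceeds an independent draw from $\mu_j$. Setting $pq=0$ for point masses, we have
\[
 P(1-P)=p_iq_i\,\mu_j\big((a_i,b_i)\big)+p_jq_j\,\mu_i\big((a_j,b_j)\big)-p_iq_ip_jq_j\one_{\{i,j\text{ cross}\}} .
\]
Indeed, both sides vanish if one support lies to the left of the other. Both equal $p_iq_i$ if the support of $\mu_j$ lies in $(a_i,b_i)$, and both equal $q_ip_j(1-q_ip_j)$ if $i\prec j$. The remaining cases are symmetric. Now integrate, using that the $\mu_j$ average to $\mathcal U[0,1]$.
\end{proof}

\begin{example}[The extremal family]\label{ex:ext}
Fix $\gamma\ge0$ and let $v=v_\gamma$, $L=L_\gamma$. Give the predictor the density $LS^2/z$ on $\theta\in(0,\pi/2)$, and assign to $\theta$ the chord determined by
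\[
 p=\frac{\sin\theta}S,\qquad a'=\frac{LS\sin\theta}z,\quad a(0)=0,\qquad b'=\frac{LS\cos\theta}z,\quad b(\pi/2)=1 .
\]
Then $J'=LSS'/z=Lz'$. Moreover,
\[
 \av{1-J}=\int_0^{\pi/2}(a'\cos^2\theta+b'\sin^2\theta)\de\theta=L\av{S^2/(2z)} ,
\]
so the definition of $L$ gives $J=L(z+\gamma)$.

We check that $a(\pi/2)\le b(0)$. Let $z_0$ be the value of $z$ at $\theta=0$. Then $z_0+\gamma\ge1$, and $z_0(z_0+\gamma)=1+\gamma(z_0+\gamma-v)\ge1$. Since $S/z\le\max\{1,1/z_0\}$, it follows that
\[
 a(\pi/2)\le L\max\{1,1/z_0\}\le L(z_0+\gamma)=b(0).
\]
The chords contribute Lebesgue measure on $[0,a(\pi/2)]\cup[b(0),1]$ to the law of $Y$. We complete the model by point masses spread uniformly over the interval in between.

Any two chords cross, and $\mathrm dw=\frac L{2z}\sin2\theta\de\theta$ has total mass $Lv/2$. Hence
\begin{equation}\label{eq:exvalues}
 \Cr(w)=\frac{L^2v^2}4,\qquad\int J\de w=\frac{L^2}2(1+\gamma v),\qquad\int J^2\de w=\frac{L^3}2\big(\av z+2\gamma+\gamma^2v\big).
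\end{equation}
By \eqref{eq:chord}, $(\tau,\rho)=(\tau_\gamma,\rho_\gamma)$.

The plane curve $\theta\mapsto(2w((0,\theta]),J(\theta))$ has velocity $(L/z)(\sin2\theta,\cos2\theta)$. Its curvature $2(J-c_\gamma)/L^2$ is an affine function of its height, so it is an arc of Euler's elastica.
\end{example}

To show that these models are optimal, we maximize, for fixed $c>0$,
\begin{equation}\label{eq:Phi}
 \Phi_c:=\frac{3c\tau-\rho+1-3c}{12}=c\Cr(w)+\int(J^2-2cJ)\de w .
\end{equation}
For $\gamma>0$, call a random vector $(s,t,\omega)$ \emph{$\gamma$-admissible} if $s,t\ge0$, both $s^2$ and $t^2$ are uniform on $[0,1]$, and $0<\omega\le1/\gamma$. We write $S=s+t$, which agrees with the earlier notation when $(s,t)=(\cos\theta,\sin\theta)$. With stars denoting an independent copy, put
\[
 D(\omega):=\E\big(\omega\omega^*\one_{\{(s-s^*)(t-t^*)<0\}}\big),\qquad
 I_\gamma(\omega):=\frac12\,\E\Big(\frac1\omega+(S^2+\gamma^2)\,\omega\Big)-\frac\gamma4D(\omega).
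\]

\begin{lemma}[From crossings to discordant pairs]\label{lem:red}
Consider a two-point model and $c>0$. Either $\Phi_c\le0$, or there are $L>0$ and a $(c/L)$-admissible vector such that
\[
 \Phi_c\le(1-c)L^2-L^3I_{c/L}(\omega).
\]
\end{lemma}

\begin{proof}
Put $\zeta:=(J-c)_+$ and
\[
 A_i:=\int_{\{a>a_i\}}\zeta\de w,\qquad B_i:=\int_{\{b<b_i\}}\zeta\de w,\qquad \Sigma:=\frac{2A}q+\frac{2B}p .
\]
By \eqref{eq:mass}, $\int(\one_{\{a<a_j\}}/q+\one_{\{b>b_j\}}/p)\de w\le1-J_j$. Multiplying by $2\zeta_j$ and integrating over $j$ gives
\begin{equation}\label{eq:Sigma}
 \int\Sigma\de w\le2\int\zeta(1-J)\de w .
\end{equation}
Next we thin out the short chords. Let
\[
 \chi:=\min\{1,\zeta/c\},\quad e:=1-\chi,\quad\beta:=\frac{e^2}{1+\chi},\quad\tilde\zeta:=\max\{\zeta,c\},\quad\mathrm d\tilde w:=\chi\de w .
\]
Then
\begin{equation}\label{eq:pointwise}
 J^2-2cJ+2\zeta(1-J)\le2(1-c)\zeta-\chi(\tilde\zeta^2+c^2)-cJ\beta .
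\end{equation}
This is an identity for $J\ge2c$ and for $c\le J\le2c$, and it reads $J^2\le cJ$ for $J\le c$. We claim that the crossings lost by thinning satisfy
\begin{equation}\label{eq:thin}
 c\big(\Cr(w)-\Cr(\tilde w)\big)\le\int(cJ\beta+e\Sigma)\de w .
\end{equation}
By \eqref{eq:mass} and $\zeta\ge c\chi$,
\[
 J_i\ge\int_{\{j:\,i\prec j\}}\frac{\mathrm dw}q+\int_{\{j:\,j\prec i\}}\frac{\mathrm dw}p,\qquad
 A_i\ge c\int_{\{j:\,i\prec j\}}\chi\de w,\qquad B_i\ge c\int_{\{j:\,j\prec i\}}\chi\de w .
\]
So the right-hand side of \eqref{eq:thin} is at least $c$ times the integral over $\{i\prec j\}$ of
\begin{equation}\label{eq:pair}
 \Big(\frac{\beta_j}{p_i}+\frac{2e_i\chi_j}{q_i}\Big)+\Big(\frac{\beta_i}{q_j}+\frac{2e_j\chi_i}{p_j}\Big).
\end{equation}
Since $x/p+y/q\ge(\sqrt x+\sqrt y)^2$ and $2\beta\ge e^2$, the first bracket is at least $\beta_j+2e_i\chi_j+2e_ie_j\chi_j$. The second has the same bound with $i$ and $j$ interchanged. Also $\beta_i+\beta_j\ge2\sqrt{\beta_i\beta_j}\ge2e_ie_j(1-\chi_i-\chi_j)$. Hence \eqref{eq:pair} is at least $2(e_i\chi_j+e_j\chi_i+e_ie_j)=2(1-\chi_i\chi_j)$, which proves \eqref{eq:thin}.

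Let $L:=(2\int\zeta\de w)^{1/2}$. Combining \eqref{eq:Phi}--\eqref{eq:thin} yields
\begin{equation}\label{eq:combined}
 \Phi_c\le(1-c)L^2+c\Cr(\tilde w)-\int(\tilde\zeta^2+c^2+\Sigma)\de\tilde w .
\end{equation}
If $L=0$, the right-hand side vanishes. Otherwise, under the probability measure $\mathrm d\pi:=2L^{-2}\zeta\de w$, the variables
\[
 s:=\sqrt{2A}/L,\qquad t:=\sqrt{2B}/L,\qquad\omega:=L/\tilde\zeta
\]
are $(c/L)$-admissible, because $a$ and $b$ have no atoms. We have $\mathrm d\tilde w=\frac L2\omega\de\pi$ and $\Sigma\ge L^2S^2$. Almost every pair with $i\prec j$ satisfies $s_i>s_j$ and $t_i<t_j$, so $\Cr(\tilde w)\le L^2D(\omega)/4$. Substituting into \eqref{eq:combined} completes the proof.
\end{proof}

To minimize $I_\gamma$ we need a sum $\phi(s)+\phi(t)$ that equals $1/S$ on the unit circle and is suitably controlled elsewhere. Write $\bar s:=\sqrt{1-s^2}$ and define
\[
 \phi(s):=\frac14+\frac{1-s}{2\sqrt2}\quad\text{for }\tfrac1{\sqrt2}\le s\le1,\qquad
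 \phi(s):=\frac1{s+\bar s}-\phi(\bar s)\quad\text{for }0\le s<\tfrac1{\sqrt2}.
\]

\begin{lemma}[An auxiliary function]\label{lem:phi}
The function $\phi$ is continuously differentiable, with $\frac14\le\phi\le\frac34$ and $\alpha:=-\phi'>0$. For $s,t\in[0,1]$ let $f:=\phi(s)+\phi(t)$ and $r:=\sqrt{s^2+t^2}$. Then:
\begin{enumerate}
\item[(a)] $Sf\ge1$ if $r\ge1$, with equality if $r=1$.
\item[(b)] $Sf\ge r\,g(r)$ if $r<1$, where $g(r):=22/(15+12r-5r^2)$.
\item[(c)] $\big(f+S\alpha(s)\big)\big(f+S\alpha(t)\big)\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both branches equal $1/(2\sqrt2)$ at $1/\sqrt2$, and $\phi(0)=3/4$, $\phi(1)=1/4$. For $s<1/\sqrt2$,
\[
 \alpha(s)=\frac1{2\sqrt2}+\Big(1-\frac s{\bar s}\Big)\Big(\frac1{(s+\bar s)^2}-\frac1{2\sqrt2}\Big),
\]
and both brackets are nonnegative and decreasing. So $\alpha$ is continuous and nonincreasing, with $1/3<\alpha\le1$.

(a) Equality on the circle holds by definition. Let $r\ge1$ and $s\le t$. On $[1/\sqrt2,1]$, $\phi$ is the secant of the convex function $x\mapsto1/(4x)$. If $s\ge1/\sqrt2$, this gives $f\ge\frac1{4s}+\frac1{4t}\ge1/S$. Otherwise $t\ge\bar s$, and $(s+\bar s)S\le2\sqrt2$ gives
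\[
 f=\frac1{s+\bar s}-\frac{t-\bar s}{2\sqrt2}\ge\frac1{s+\bar s}-\frac{t-\bar s}{(s+\bar s)S}=\frac1S .
\]

(b) Write $(s,t)=r(s_0,t_0)$ with $s_0^2+t_0^2=1$. We have
\[
 \phi(s)-\phi(s_0)=s_0\int_r^1\alpha(xs_0)\de x\ge s_0\big(\phi(r)-\tfrac14\big),
\]
and likewise for $t$. Hence $Sf\ge r\big(1+(s_0+t_0)^2(\phi(r)-\frac14)\big)\ge r\big(\frac34+\phi(r)\big)$. The bounds on $\alpha$ give
\[
 \tfrac34+\phi(r)\ge\max\big\{\tfrac32-r,\ 1+\tfrac13(1-r)\big\}.
\]
This maximum interpolates linearly between the values $\frac32,\frac54,1$ at $r=0,\frac14,1$. It dominates $g$, because $g$ is convex and takes the values $\frac{22}{15},\frac{352}{283},1$ there.

(c) Let $t\le s$. Convexity of $\phi$ gives $\phi(x)+x\alpha(x)\le\phi(0)=\frac34$. Since $\alpha(s)\le\alpha(t)$, it follows that $f+S\alpha(s)\le\frac32$. Since $\alpha\le1$, also $f+S\alpha(t)\le\frac34+\phi(s)+s\le\frac34+\phi(1)+1=2$.
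\end{proof}

\begin{lemma}[Rearrangement inequality]\label{lem:rearr}
Every $\gamma$-admissible vector satisfies $I_\gamma(\omega)\ge h(\gamma,v_\gamma)$.
\end{lemma}

\begin{proof}
We may assume $\E(1/\omega)<\infty$. Let $r$, $f$ and $g$ be as in Lemma \ref{lem:phi}, and let $\E^*$ denote integration over the independent copy only.

\emph{Step 1: bounds on $\omega$.} Put $d:=\E^*(\omega^*\one_{\{(s-s^*)(t-t^*)<0\}})$. Suppose that $Z>0$ and $Z^2\le S^2+\gamma^2-\gamma d$, and let $\omega_1:=\min\{\omega,1/Z\}$. Since $D(\omega)-D(\omega_1)\le2\E((\omega-\omega_1)d)$,
\[
 2\big(I_\gamma(\omega)-I_\gamma(\omega_1)\big)\ge\E\Big((\omega-\omega_1)\Big(S^2+\gamma^2-\gamma d-\frac1{\omega\omega_1}\Big)\Big)\ge0 .
\]
So we may replace $\omega$ by $\omega_1$. Given $(s,t)$, the event $\{s^*\le s\}\cup\{t^*\le t\}$ has probability at most $r^2$. Thus $\gamma d\le r^2$, and the choice $Z^2=2st$ achieves
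\begin{equation}\label{eq:kappa}
 \omega\le\frac{\kappa}{2\sqrt{st}}
\end{equation}
with $\kappa^2=2$. As $s$ and $t$ have density $2x$, \eqref{eq:kappa} implies that every event $E$ satisfies
\begin{equation}\label{eq:event}
 \E(\omega\one_E)\le\frac\kappa4\,\E\Big(\Big(\frac1s+\frac1t\Big)\one_E\Big)\le\kappa\sqrt{\PP(E)} .
\end{equation}
Hence $d\le\kappa r$, and $S^2+\gamma^2-\gamma d\ge S^2-\kappa^2r^2/4\ge(4-\kappa^2/2)st$. A further truncation therefore replaces $\kappa^2$ by $8/(8-\kappa^2)$. Three such truncations give $\kappa^2=4/3$, then $6/5$, then $20/17$.

Finally, replace $\omega$ by $\max\{\omega,(S^2+\gamma^2)^{-1/2}\}$. This preserves \eqref{eq:kappa}, does not decrease $D$, and does not increase the first term of $I_\gamma$. So from now on \eqref{eq:event} holds with $\kappa^2=20/17$, in particular $\kappa<11/10$, and $1/\omega\le\sqrt{S^2+\gamma^2}$.

\emph{Step 2: linearization.} Put
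\[
 W:=\E\omega\le\kappa,\qquad N:=\E^*\big(\omega^*\one_{\{s^*>s,\,t^*>t\}}\big),\qquad v:=\E\big(\omega(1-N/W)\big).
\]
Since $D(\omega)=W^2-2\E(\omega N)$, we have $v=(W^2+D(\omega))/(2W)$. Hence $D(\omega)\le v^2$ and $0<v\le\kappa$. It follows that
\begin{equation}\label{eq:linear}
 I_\gamma(\omega)\ge\frac{\gamma v^2}4+\frac12\,\E\Big(\frac1\omega+\Big(S^2+\gamma^2-\gamma v+\gamma v\frac NW\Big)\omega\Big).
\end{equation}

\emph{Step 3: points inside the circle force concordant pairs.} We show that
\begin{equation}\label{eq:N}
 \frac NW\ge\frac{1-Sf}\eta,\qquad\eta:=1+\tfrac38\gamma^2 .
\end{equation}
For $r\ge1$ this follows from Lemma \ref{lem:phi}(a). Fix $(s,t)$ with $r<1$. The event $E:=\{s^*>s,\,t^*>t\}$ has probability $1-u^2$ for some $u\in[0,r]$. By \eqref{eq:event}, $W-N\le\frac{11}{10}r$. The bound $1/\omega\le\sqrt{s^2+\gamma^2/4}+\sqrt{t^2+\gamma^2/4}$ gives
\[
 \E^*(\one_E/\omega^*)\le4\int_u^1x\sqrt{x^2+\gamma^2/4}\de x\le4\int_u^1\Big(x^2+\frac{\gamma^2}8\Big)\de x\le\frac43(1-u^3)\,\eta .
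\]
By the Cauchy--Schwarz inequality,
\[
 \eta N\ge\frac{3(1-u^2)^2}{4(1-u^3)}\ge\frac{(1-u)(3+u)}4\ge\frac{(1-r)(3+r)}4=:n .
\]
Here the second inequality uses $3(1+u)^2-(3+u)(1+u+u^2)=2u-u^2-u^3\ge0$. Consequently,
\[
 \frac NW\ge\frac{n/\eta}{n/\eta+\frac{11}{10}r}\ge\frac1\eta\cdot\frac n{n+\frac{11}{10}r}=\frac{1-r\,g(r)}\eta ,
\]
and Lemma \ref{lem:phi}(b) yields \eqref{eq:N}.

\emph{Step 4: supermodularity.} Regard $v$ as a constant and define, on $[0,1]^2$,
\[
 Q(s,t):=S^2+\gamma^2-\gamma v+\frac{\gamma v}\eta(1-Sf)=S^2-2kSf+M,
\]
where $k:=\gamma v/(2\eta)>0$ and
\[
 M:=\frac{\gamma^2}\eta\Big(1+\frac38(\gamma^2-\gamma v)\Big)\ge\frac{\gamma^2}\eta\Big(1-\frac{3v^2}{32}\Big)\ge\frac{3\gamma^2v^2}{4\eta}\ge3k^2 .
\]
The middle inequality holds because $v^2\le20/17<32/27$. As $f\le3/2$, we have $Q=(S-kf)^2+M-k^2f^2>0$. Moreover,
\[
 \tfrac12\partial_sQ=S-kf+kS\alpha(s),\qquad\tfrac12\partial_t\partial_sQ=1+k\alpha(s)+k\alpha(t).
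\]
Expanding and applying Lemma \ref{lem:phi}(c) gives
\begin{align*}
 Q^{3/2}\,\partial_t\partial_s\sqrt Q&=\tfrac12Q\,\partial_t\partial_sQ-\tfrac14\partial_sQ\,\partial_tQ\\
 &=M\big(1+k\alpha(s)+k\alpha(t)\big)-k^2\big(f+S\alpha(s)\big)\big(f+S\alpha(t)\big)\ge0 .
\end{align*}
So $\sqrt Q$ is continuous and supermodular. For given marginals, the expectation of such a function is smallest under the countermonotone coupling \cite{Tchen}. Here that coupling is $(s,t)=(\cos\theta,\sin\theta)$, where $\theta$ has density $\sin2\theta$. On its support $Sf=1$. From \eqref{eq:linear}, \eqref{eq:N} and $1/\omega+Q\omega\ge2\sqrt Q$ we conclude that
\[
 I_\gamma(\omega)\ge\frac{\gamma v^2}4+\E\sqrt Q\ge\frac{\gamma v^2}4+\big\langle\sqrt{S^2+\gamma^2-\gamma v}\,\big\rangle=h(\gamma,v)\ge h(\gamma,v_\gamma).\qedhere
\]
\end{proof}

Only the scale $L$ in Lemma \ref{lem:red} remains to be optimized. Write $h(\gamma):=h(\gamma,v_\gamma)$ and
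\[
 G_c(L):=(1-c)L^2-L^3h(c/L),\qquad L>0.
\]

\begin{lemma}[The optimal scale]\label{lem:scale}
For every $\gamma>0$, the function $G_{c_\gamma}$ attains its maximum at $L_\gamma$, and this maximum is positive.
\end{lemma}

\begin{proof}
Throughout, $v=v_\gamma$. Since $\partial_vh$ vanishes at $v_\gamma$, we have $h'(\gamma)=\gamma v-v^2/4$. Together with
\begin{equation}\label{eq:S2z}
 \av{S^2/z}=\av z+(\gamma v-\gamma^2)v,
\end{equation}
this gives $3h-\gamma h'=\av{2z+S^2/z}$. Hence
\[
 G_c'(L)=L\big(2(1-c)-c\,T(c/L)\big),\qquad T(\gamma):=\gamma^{-1}\av{2z+S^2/z}.
\]
By \eqref{eq:curve}, $c_\gamma=2/(2+T(\gamma))$, so $G_{c_\gamma}'(L_\gamma)=0$. Since $G_c(0+)=0$, it suffices to show that $T$ is strictly decreasing.

Put $x:=\gamma^{-2}$, $y:=\gamma v\le1$ and $Z:=z/\gamma$. Then
\[
 Z^2=1+x(S^2-y),\qquad y=\av{1/Z},\qquad T=\av{2Z+xS^2/Z}.
\]
Let a dot denote differentiation in $x$. The first two equations give $2Z\dot Z=S^2-y-x\dot y$ and
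\[
 \dot y\,\big(1-\tfrac\gamma2\av{z^{-3}}\big)=-\tfrac12\av{(S^2-y)Z^{-3}}\le0 .
\]
By Lemma \ref{lem:v}, $\dot y\le0$, and hence $\dot Z\ge0$. As $S^2/z^2\le36/25<2$, we obtain $\dot T=\av{S^2/Z+(2-S^2/z^2)\dot Z}>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Fix $\gamma>0$ and let $c=c_\gamma$, $v=v_\gamma$. By Lemmas \ref{lem:red}, \ref{lem:rearr} and \ref{lem:scale}, every two-point model satisfies $\Phi_c\le G_c(L_\gamma)$. Using $1-c=L_\gamma\av{z+S^2/(2z)}$ and \eqref{eq:S2z}, we find
\[
 G_c(L_\gamma)=L_\gamma^3\Big(\frac{\gamma v^2}4+\frac{\av z}2-\frac{\gamma^2v}2\Big).
\]
By \eqref{eq:exvalues}, this is the value of $\Phi_c$ in Example \ref{ex:ext}. Hence $3c\tau-\rho\le3c\tau_\gamma-\rho_\gamma$ for all two-point models, and by Lemma \ref{lem:two} for all $(\XX,Y)$. This proves $\tau\le\tmax(\rho)$.

The points $(\tau_\gamma,\rho_\gamma)$, $\gamma\ge0$, and $(1,1)$ are attained, so $\tmax(\rho_\gamma)\ge\tau_\gamma$ and $\tmax(1)\ge1$. For $\gamma>0$ the reverse inequality holds by definition of $\tmax$. Since $\rho_\gamma\ge0$, we have $\tmax(0)\le\tau_\gamma\to\tau_0$ as $\gamma\to0$. Letting $\gamma\to\infty$ gives $\tmax(1)\le1$. Finally, $\rho_\gamma$ takes every value in $[0,1)$ by continuity.
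\end{proof}

The two boundaries now combine into the result announced in \eqref{eq:region}.

\begin{theorem}[Characterizing the attainable values]\label{thm:region}
For $(\tau,\rho)\in\mathbb R^2$ the following statements are equivalent:
\begin{enumerate}
\item[(a)] $(\tau,\rho)=(\tau(Y|\XX),\rho(Y|\XX))$ for some random vector $(\XX,Y)$.
\item[(b)] $(\tau,\rho)=(\Lambda(Y|X),R^2(Y|X))$ for some pair $(X,Y)$ with $\mathcal U[0,1]$ marginals.
\item[(c)] $\tau$ and $\rho$ are Kendall's tau and Spearman's rho of a conditionally i.i.d.\ pair with continuous marginals.
\item[(d)] $0\le\rho\le1$ and $\tmin(\rho)\le\tau\le\tmax(\rho)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The values depend only on the law of the random distribution $\PP^{Y|\XX}$, and any random distribution on $\mathbb R$ can be generated from a single uniform variable. With the reduction to uniform $Y$, this shows that (a), (b) and (c) are equivalent. Theorems \ref{thm:min} and \ref{thm:max} show that (a) implies (d).

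Conversely, fix $\rho$ and take two models with uniform response that attain $\tmin(\rho)$ and $\tmax(\rho)$. Select the first with probability $\lambda$ and the second otherwise, and record the choice in the predictor. By \eqref{eq:rhovar}, $\rho$ does not depend on $\lambda$. Since $\tau$ is a polynomial in $\lambda$, it takes all intermediate values.
\end{proof}

\begin{corollary}[Separation under zero-explainability]\label{cor:zero}
Suppose that $\XX$ has no atoms, $F_Y$ is continuous and $\E(F_Y(Y)|\XX)=1/2$ almost surely. Then
\[
 \Lambda(Y|\XX)\le\Big(1-\frac{\log(1+\sqrt2)}{\sqrt2}\Big)^2 ,
\]
and every value between $0$ and this constant occurs.
\end{corollary}

This is the case $\rho=0$ of Theorem \ref{thm:region}. The extremal model is elementary.

\begin{example}[Intransitive groups with equal mean ranks]\label{ex:zero}
Let $X$ have density $(\cos\theta+\sin\theta)/2$ on $(0,\pi/2)$, and let
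\[
 \PP^{Y|X=\theta}=\frac{\sin\theta}{\cos\theta+\sin\theta}\,\delta_{(1-\cos\theta)/2}+\frac{\cos\theta}{\cos\theta+\sin\theta}\,\delta_{(1+\sin\theta)/2}.
\]
This is Example \ref{ex:ext} with $\gamma=0$. The response is uniform, all conditional means equal $1/2$, and $\Lambda(Y|X)$ equals \eqref{eq:tau0}. Off the diagonal, the Markov product is concentrated on two quarter arcs of the circle inscribed in the unit square. For $\theta>\theta^*$ we have $K=1-2p(\theta)q(\theta^*)$. So the groups with $p=1/4$, $1/2$ and $3/4$ beat one another cyclically, like intransitive dice.
\end{example}

Because no continuity was assumed, the bounds also apply to empirical distributions. Consider $n$ observations in groups of sizes $n_i$, with mean mid-ranks $\bar R_i$. Let $U_{ij}$ be the Mann--Whitney statistic of groups $i$ and $j$, with ties counted as $1/2$. Put
\[
 H:=\frac{12}{n(n+1)}\sum_in_i\Big(\bar R_i-\frac{n+1}2\Big)^2,\qquad
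 V:=\frac2{n^2}\sum_{i<j}\frac{(2U_{ij}-n_in_j)^2}{n_in_j}.
\]
Here $H$ is the Kruskal--Wallis statistic without correction for ties.

\begin{corollary}[Pooled versus pairwise rank statistics]
Every data set satisfies
\[
 \tmin\Big(\frac{n+1}{n^2}H\Big)\le V\le\tmax\Big(\frac{n+1}{n^2}H\Big).
\]
As the data and the numbers of groups and observations vary, the points $(V,(n+1)H/n^2)$ form a dense subset of $\Omega$.
\end{corollary}

\begin{proof}
For the empirical distribution of group label and observation, $K_{ij}=2U_{ij}/(n_in_j)-1$ and $d_i=(2\bar R_i-n-1)/n$. Hence $\tau=V$ and $\rho=(n+1)H/n^2$, and Theorem \ref{thm:region} gives the inequalities. For density, discretize the predictor as in the proof of Theorem \ref{thm:min}, sample from the discretized model, and apply the law of large numbers.
\end{proof}

\end{document}
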